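# Error Bounds Do Not Ensure Linear Convergence of Descent on the Implicit Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's analysis of inexact parallel variable distribution (PVD) yields linear convergence on the implicit Lagrangian of a complementarity problem, given an error bound and a restriction on the growth constant. The restriction cannot be met, and we study when it can be dropped. For each even $m\ge2$ we construct a problem of degree $m$ in four variables that is monotone on the nonnegative orthant and has a global error bound. From an open set of starting points, gradient methods with bounded stepsizes and sufficient descent reduce its implicit Lagrangian at the exact rate $k^{-m/(m-1)}$. This also disproves a conjecture of Drusvyatskiy and Ioffe on semialgebraic functions. Monotonicity on a full neighborhood of the solution restores the linear rate. Within a class of homogeneous merit functions, we characterize those for which the error bound gives a local linear rate on all problems monotone on the orthant. Without monotonicity, no function in the class does so.

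**Keywords:** parallel variable distribution, complementarity problems, implicit Lagrangian, weak sharp minima, lower bounds

## 1. Introduction

We consider the nonlinear complementarity problem (NCP)

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0,\tag{1}$$

for a $C^1$ mapping $F:\Re^n\to\Re^n$. Let $X$ be its solution set and $r(x):=\min\{x,F(x)\}$. Unless another set is named, *monotone* means monotone on $\Re^n_+$. The *error bound* holds at $x^*\in X$ if, for some $c>0$,

$$d(x,X)\le c\|r(x)\|\tag{2}$$

for all $x$ near $x^*$. It is *global* if (2) holds on $\Re^n$.

Problem (1) can be solved by minimizing a merit function

$$f(x):=\sum_{i=1}^n\psi(x_i,F_i(x)).\tag{3}$$

The implicit Lagrangian $M$ of Mangasarian and Solodov [11] corresponds to

$$\psi_{MS}(a,b):=2\alpha ab+(a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2,\qquad\alpha>1.$$

It lies between two positive multiples of $\|r\|^2$ [10]. Hence (2) gives quadratic growth, $M(x)\ge\rho\,d(x,X)^2$. In the terminology of Solodov [15], the solutions are weak sharp minima of order 2.

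In the PVD method of Ferris and Mangasarian [2], each processor reduces $f$ over its own block of variables and one direction in every other block. A synchronization step then selects the next iterate. Algorithm 3 of [15] uses partial gradients as the directions and requires only sufficient descent in the subproblems. When $\nabla f$ is $L$-Lipschitz, its iterates satisfy

$$f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|^2\tag{4}$$

for some $\gamma>0$. If each processor takes a bounded number of gradient steps with bounded stepsizes and the best point is selected, then also

$$\|x^{k+1}-x^k\|\le\Gamma\|\nabla f(x^k)\|\tag{5}$$

for some $\Gamma>0$. With one such step per processor, the algorithm is the gradient method. We call any sequence satisfying (4) and (5) a *descent sequence*.

Theorem 3 of [15] derives a linear rate from (4) and weak sharpness, and a subsequent remark applies it to $M$. That theorem assumes $\rho>L/2$. But the gradient vanishes at a minimizer, so $f$ grows by at most $Lt^2/2$ at distance $t$ from it. Thus $\rho\le L/2$ for every nonconstant $f$. The question is therefore whether the assumption can be removed, at least for $M$.

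In Section 2 we show that it cannot, even for monotone quadratic $F$ with a global error bound. For monotone $C^\infty$ mappings with such a bound, even local convergence to a solution can fail. In Section 3 we recover the linear rate when $F$ is monotone on a ball around the solution. We also give a necessary and sufficient condition, within a natural class of functions $\psi$, for monotonicity on $\Re^n_+$ to be enough. Section 4 gives a sublinear lower bound for nonmonotone problems that applies to every $\psi$ in this class and to general descent sequences.

Linear convergence of a descent method on $M$ is known for strongly monotone problems [12]. Li, Meng and Yang [8] obtain the inequality (6) below for a generalization of $M$ from conditions on the derivatives of $F$, and deduce error bounds from it. Our question concerns the opposite implication. Yamashita and Fukushima [18] found a monotone problem for which $M$ has a stationary point away from the solution, but such a point does not affect local convergence. Methods such as the extragradient method do converge linearly on monotone Lipschitz problems with an error bound [16].

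Quadratic growth is known to imply (6) for $C^2$ functions [14], and for weakly convex functions with a sufficiently large growth constant [9]. The $C^1$ counterexamples in [1, 14] rely on oscillation. For continuous semialgebraic functions, Drusvyatskiy and Ioffe [1] proved that quadratic growth at an isolated minimizer implies subregularity of the subdifferential, and conjectured the same for nonisolated minimizers. Our first example refutes this conjecture. We know of no earlier counterexample.

Norms are Euclidean, $e_i$ are the coordinate vectors, and $F'$ is the Jacobian of $F$. We write $p\asymp q$ if $p/q$ stays between two positive constants. A $C^1$ function $f$ satisfies the *Polyak–Łojasiewicz (PL) inequality* at a local minimizer $\hat x$ if, for some $\mu>0$,

$$\|\nabla f(x)\|^2\ge\mu\,(f(x)-f(\hat x))\quad\text{for all }x\text{ near }\hat x.\tag{6}$$

The following lemma goes back to Polyak [13].

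**Lemma 1.** *Let (6) hold, and fix $\gamma,\Gamma>0$. Every descent sequence starting close enough to $\hat x$ converges $R$-linearly, and its function values converge $Q$-linearly to $f(\hat x)$.*

**Proof:** We may assume $f(\hat x)=0$ and $\gamma\mu<1$. By (5), there is a ball around $\hat x$ on which (6) holds and from which every step lands where $f\ge0$. While the iterates remain in this ball, (4) gives

$$f(x^{k+1})\le(1-\gamma\mu)f(x^k),\qquad\|x^{k+1}-x^k\|\le\Gamma\sqrt{f(x^k)/\gamma}.$$

The total length of these steps is $O(\sqrt{f(x^0)})$. So the iterates never leave the ball if $x^0$ is close to $\hat x$, and the assertions follow. □

Conversely, if $\nabla f$ is $L$-Lipschitz near $\hat x$, a step satisfying (5) reduces $f$ by at most $(\Gamma+L\Gamma^2/2)\|\nabla f(x^k)\|^2$. In that case (6) is also necessary for a uniform local $Q$-linear rate.

## 2. Descent on the implicit Lagrangian of a monotone problem

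If $a>\alpha|b|$, then $\psi_{MS}(a,b)=(\alpha^2-1)b^2$. Therefore

$$M=(\alpha^2-1)\|F\|^2\quad\text{on the open set }\ \Omega:=\{x\mid x_i>\alpha|F_i(x)|\ \text{for all }i\}.\tag{7}$$

We shall keep the iterates in $\Omega$ for a problem in which the NCP has an error bound but the equation $F(x)=0$ does not. The distinction between error bounds for a complementarity system and for its smooth pieces is familiar from Newton-type methods [4].

Fix $\alpha>1$ and put $\omega:=2\alpha+6$ and $x^*:=(0,0,1,1)$. Write $x=x^*+(y,s)$ with $y\in\Re^3$ and $s\in\Re$. Define

$$F(x):=\begin{pmatrix}Ky-g_1(s)e_1-g_2(s)e_2\\ g_1'(s)y_1+g_2'(s)y_2\end{pmatrix},\qquad K:=\begin{pmatrix}0&\omega&1\\-\omega&0&1\\-1&-1&0\end{pmatrix}.\tag{8}$$

**Lemma 2.** *Let $g_1,g_2$ be nonnegative convex $C^\infty$ functions vanishing at $0$. Then $F$ is monotone, $x^*\in X$, and the global error bound holds.*

**Proof:** The symmetric part of $F'(x)$ is $\operatorname{diag}(0,0,0,g_1''x_1+g_2''x_2)$, which is positive semidefinite on $\Re^4_+$. Since $F_3=-x_1-x_2$, we have

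$$X=\{x\mid x_1=x_2=0,\ x_4\ge0,\ y_3\ge g_1(s),\ y_3\ge g_2(s)\}.$$

At any $x$, all components of $x$ and $F(x)$ are at least $-\|r(x)\|$. Applied to $x_1,x_2,F_3$, this gives $|x_1|,|x_2|\le2\|r(x)\|$. Applied to $F_1,F_2$, it then gives $y_3\ge g_i(s)-(1+2\omega)\|r(x)\|$ for $i=1,2$.

Now set $x_1$ and $x_2$ to zero, increase $x_3$ by $(1+2\omega)\|r(x)\|$, and replace $x_4$ by $\max\{x_4,0\}$. The last change does not increase $g_i(s)$, since $g_i$ is nonincreasing on the negative half-line. The resulting point lies in $X$, which proves (2). □

**Theorem 1.** *Let $m\ge2$ be even, and take $g_1(s)=s^m$ and $g_2=0$ in (8). For any $\gamma,\Gamma>0$ there is an open set $U$, with $x^*$ in its closure, having the following property. If*

$$x^0\in U,\qquad x^{k+1}=x^k-\eta_k\nabla M(x^k),\qquad0<\eta_k\le\Gamma,$$

*and (4) holds for $f=M$, then all $x^k$ are positive and, as $k\to\infty$,*

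$$M(x^k)\asymp d(x^k,X)^2\asymp k^{-m/(m-1)},\qquad\|x^k-x^*\|\asymp k^{-1/(2m-2)}.$$

**Proof:** Let $h:=\frac12\|F\|^2$. After rescaling $M$, the stepsizes, $\gamma$ and $\Gamma$, we may assume by (7) that $M=h$ on $\Omega$. Put

$$\phi:=s^m,\qquad\beta:=\phi\phi',\qquad\nu:=(1,-1,\omega),\qquad N:=\|\nu\|^2,\qquad P:=I-\nu\nu^\top/N.$$

Direct multiplication gives $K\nu=0$ and $K^\top K=KK^\top=NP$. For $s>0$ we use the coordinates $s$,

$$\sigma:=\langle\nu,y\rangle/\phi,\qquad z:=Ky-\phi Pe_1\in\nu^\perp.$$

In these coordinates,

$$Ny=\sigma\phi\nu+\phi\,(0,\omega,1)+K^\top z,\qquad(F_1,F_2,F_3)=z-\phi\nu/N,\tag{9}$$

$$2h=\|z\|^2+\phi^2/N+(\phi'y_1)^2.\tag{10}$$

The partial derivatives in the original variables are

$$\nabla_yh=K^\top z+(\phi')^2y_1e_1,\qquad\partial_sh=\phi'\,(-F_1+\phi''y_1^2).\tag{11}$$

Decrease $\gamma$ if necessary so that $2\gamma N<1$. Put $A:=\sqrt{(\Gamma+2)/(\gamma N)}$ and

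$$W:=\{x\mid0<s<\delta,\ |\sigma-\omega/2|<2,\ \|z\|<A\beta\}.$$

The constants in $O(\cdot)$ below depend only on $\alpha,m,\gamma,\Gamma$, and $\delta>0$ is chosen small in terms of them.

Let $x\in W$, and let $x^+$ be the next iterate, obtained with stepsize $\eta$. Since $\beta=O(s\phi)$, (9) gives $y=O(\phi)$ and

$$Nx_1=\phi(\sigma+O(s)),\quad Nx_2=\phi(\omega-\sigma+O(s)),\quad NF_i=\phi((-1)^i+O(s)),\ \ i=1,2.\tag{12}$$

Both $\sigma$ and $\omega-\sigma$ exceed $\alpha+1$. Hence $x_i-\alpha|F_i|\ge\phi/(2N)$ for $i=1,2$. Also $x_3,x_4$ are near $1$ and $F_3,F_4$ are near $0$. Thus $x\in\Omega$, and (11) yields

$$\nabla_yh=K^\top z+O(s\beta),\qquad s-s^+=\frac{\eta\beta}{N}(1+O(s)).\tag{13}$$

In particular, $0<s^+<s$ and $s^+/s=1+O(s)$. Moreover $x^+-x=O(s\phi)$, so $x^+\in\Omega$ as well.

We first bound $z^+$. By (12), $|y_1|\le\phi$. By convexity, $\phi^2-(\phi^+)^2\le2\beta(s-s^+)$. Combining (4), (10) and (13), we obtain

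$$\begin{aligned}\|z^+\|^2&\le\|z\|^2+2\beta(s-s^+)/N+\beta^2-2\gamma\left(N\|z\|^2+O(s\beta^2)\right)\\&\le(1-2\gamma N)\|z\|^2+(\Gamma+2)\beta^2\\&\le(1-\gamma N)A^2\beta^2<(A\beta^+)^2.\end{aligned}$$

Next we bound the change in $\sigma$. Since $K\nu=0$, relations (11)–(13) give

$$\sigma^+\phi^+=\sigma\phi-\frac{\eta\phi'\beta}{N}(\sigma+O(s)),\qquad\phi^+=\phi-\frac{\eta\phi'\beta}{N}(1+O(s)).$$

Subtract $\sigma$ times the second identity from the first. The leading terms cancel, and $s\phi'=m\phi$ leaves

$$\sigma^+-\sigma=O(\eta\beta)=O(s-s^+).$$

By telescoping, $\sigma$ changes by $O(\delta)$ in total over any number of consecutive steps taken from $W$. Let $U:=\{x\in W\mid|\sigma-\omega/2|<1\}$. This set is open and has $x^*$ in its closure. For small $\delta$, induction shows that sequences starting in $U$ remain in $W\subset\Omega$.

Finally, let $L$ be a Lipschitz constant of $\nabla h$ near $x^*$. Since $\nabla h(x^k)\ne0$, (4) implies $\gamma\le\eta_k+L\eta_k^2/2$. So the stepsizes are bounded away from zero. By (13), $s_k-s_{k+1}\asymp s_k^{2m-1}$, whence

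$$s_{k+1}^{2-2m}-s_k^{2-2m}\asymp1\qquad\text{and}\qquad s_k\asymp k^{-1/(2m-2)}.$$

On $W$ we have $M\asymp s^{2m}$ and $\|x-x^*\|\asymp s$. Lemma 2 and the local Lipschitz continuity of $r$ give $M\asymp d(\cdot,X)^2$ there. □

*Remark.* For any polynomial $F$, the Łojasiewicz inequality [7] gives $\|\nabla M\|\ge cM^\theta$ near a solution, for some $\theta\in(1/2,1)$. A sequence that satisfies (4) and converges to this solution therefore has $M(x^k)=O(k^{-1/(2\theta-1)})$. So each polynomial problem admits some exponent greater than $1$. By Theorem 1, monotonicity and a global error bound do not secure any fixed exponent greater than $1$, even in four variables.

*Remark.* For a semialgebraic $C^1$ function $f$ with critical set $S$, the conjecture in [1, Remark 3.4] reads as follows. If $f(x)\ge f(x^*)+\rho\,d(x,S)^2$ near $x^*$ with $\rho>0$, then $d(x,S)=O(\|\nabla f(x)\|)$ near $x^*$.

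The function $M$ of Theorem 1 is piecewise polynomial and satisfies the hypothesis, since $X\subset S$. Take the point $x$ with $z=0$, $\sigma=\omega/2$ and small $s>0$. For a small constant $c>0$, (12) shows that the ball of radius $cs^m$ around $x$ lies in $\Omega\cap\{F_1<0\}$. By (11), $\partial_sM>0$ on this ball. Thus $d(x,S)\ge cs^m$, whereas $\|\nabla M(x)\|=O(s^{2m-1})$. The conjecture is therefore false.

For $C^\infty$ data, the same family produces local minimizers that are not solutions.

**Theorem 2.** *There are $g_1,g_2$ as in Lemma 2 for which $M$ has local minimizers $\hat x^j\to x^*$ with $\hat x^j>0$ and $M(\hat x^j)>0$. For any $\gamma,\Gamma>0$, each $\hat x^j$ has a neighborhood from which every descent sequence converges to a point outside $X$.*

**Proof:** Let $q\ge0$ be a nonzero $C^\infty$ function with compact support in $(0,1/2)$. Define $g_1,g_2$ by $g_i(0)=g_i'(0)=0$ and

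$$g_1''(s)=\sum_{j\ge1}2^{-j^2}q(2^js-1),\qquad g_2''(s)=\sum_{j\ge1}2^{-j^2}q(2^js-3/2).$$

Both series converge uniformly with all derivatives. Each interval $(2^{-j},2^{1-j})$ contains one bump of $g_1''$, followed by a translate of it belonging to $g_2''$. Hence, near $s=2^{-j}$, the functions $g_1,g_2$ are affine with a common slope $\lambda_j$, and $g_1-g_2$ is a constant $\phi_j>0$. Both $\lambda_j$ and $\phi_j$ tend to zero.

Put $\theta_j:=\phi_j/\big(2+\omega^2/(1+\lambda_j^2)\big)$, and define $\hat x^j$ by

$$s=2^{-j},\qquad x_1=x_2=\frac{\omega\theta_j}{2(1+\lambda_j^2)},\qquad y_3=\frac{g_1(s)+g_2(s)}2.$$

Near this point $F$ is affine, and

$$F(\hat x^j)=\begin{pmatrix}-\theta_j\\\theta_j\\-2x_1\\2\lambda_jx_1\end{pmatrix},\qquad F'(\hat x^j)=\begin{pmatrix}0&\omega&1&-\lambda_j\\-\omega&0&1&-\lambda_j\\-1&-1&0&0\\\lambda_j&\lambda_j&0&0\end{pmatrix}.$$

It follows that $F'(\hat x^j)^\top F(\hat x^j)=0$. Since $\omega>2\alpha$, we have $\hat x^j\in\Omega$ for large $j$, and we keep only those $j$. By (7), $M$ is then a convex quadratic near $\hat x^j$, with a positive minimum at $\hat x^j$. Such a function satisfies (6), so Lemma 1 applies. □

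All the PVD algorithms in [15], including the exact one, stop if started at $\hat x^j$. Also, both theorems involve only points of the positive orthant, so redefining $F$ outside $\Re^4_+$ does not remove the difficulty.

## 3. Merit functions with a local linear rate

We now identify the property of $\psi_{MS}$ that allows these examples. Partial derivatives of $\psi$ are denoted by $\psi_a$ and $\psi_b$.

*Definition.* A function $\psi:\Re^2\to\Re$ is *admissible* if

- it has a Lipschitz gradient and is positively homogeneous of degree 2;
- $c_1\min\{a,b\}^2\le\psi(a,b)\le c_2\min\{a,b\}^2$ for some $c_1,c_2>0$;
- $\psi_b(1,\cdot)$ and $\psi_a(\cdot,1)$ have one-sided derivatives at $0$.

Both $\psi_{MS}$ and the Fischer–Burmeister function $\psi_{FB}(a,b):=(\sqrt{a^2+b^2}-a-b)^2$ of [3] are admissible. The required two-sided bounds are proved in [10] and [17].

In this section $\psi$ is admissible and $f$ is given by (3). We write $\mathcal R:=\nabla\psi(\Re^2)$ for the range of the gradient, which is a cone. We shall use Euler's identity $a\psi_a+b\psi_b=2\psi$.

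**Lemma 3.** *There are $c_+,c_->0$ such that, with $\chi(t):=c_\pm t$ for $\pm t\ge0$,*

$$\nabla\psi(a,b)\to(0,\chi(\bar b)),\qquad2\psi(a,b)\to\bar b\,\chi(\bar b)\qquad\text{as }a\to+\infty,\ b\to\bar b\in\Re.$$

*The analogous statement holds with the two arguments exchanged.*

**Proof:** Since $(1,0)$ minimizes $\psi$, we have $\psi_b(1,t)=\chi(t)+o(|t|)$, where $c_\pm$ are the one-sided derivatives. Integration gives $2\psi(1,t)=t\chi(t)+o(t^2)$, so $c_\pm\ge2c_1$. Homogeneity, with $t=b/a$, gives the limits of $\psi_b$ and $\psi$. Finally, $\psi_a=(2\psi-b\psi_b)/a\to0$. □

For a fixed $x^*\in X$, put

$$J:=F'(x^*),\qquad E(x):=F(x)-F(x^*)-J(x-x^*).$$

The next lemma shows that, under the error bound, the PL inequality can fail only if $F$ is nonlinear along the solution set.

**Lemma 4.** *Suppose that the error bound holds at $x^*\in X$ and the PL inequality fails there. Then there exist $u,v\in\Re^n$, an index set $D\subset\{i\mid x_i^*=F_i(x^*)=0\}$, and solutions $\bar x^k\to x^*$ such that*

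(a) *$u+J^\top v=0$;*

(b) *$(u_i,v_i)\in\mathcal R$ for $i\in D$;*

(c) *for $i\notin D$, either $u_i=0$ and $\bar x_i^k>0$ for all $k$, or $v_i=0$ and $F_i(\bar x^k)>0$ for all $k$;*

(d) *$\langle v,E(\bar x^k)\rangle=\sum_{i\in D}\big(u_i\bar x_i^k+v_iF_i(\bar x^k)\big)>0$ for all $k$.*

**Proof:** Take $x^k\to x^*$ with $f(x^k)>0$ and $\|\nabla f(x^k)\|^2/f(x^k)\to0$. Let $\bar x^k$ be a nearest solution to $x^k$, and let $t_k:=\|x^k-\bar x^k\|$. By (2) and the local Lipschitz continuity of $r$, we have $f(x^k)\asymp t_k^2$. Passing to a subsequence, assume that

$$\frac{f(x^k)}{t_k^2}\to\ell>0,\qquad\frac{x^k-\bar x^k}{t_k}\to z,\qquad\frac{\bar x^k}{t_k}\to a,\qquad\frac{F(\bar x^k)}{t_k}\to b,$$

where $a,b\in[0,\infty]^n$. Since $F$ is $C^1$, also $(F(x^k)-F(\bar x^k))/t_k\to Jz$.

Let $D$ be the set of indices for which $a_i$ and $b_i$ are both finite. For these indices $x_i^*=F_i(x^*)=0$. Define

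$$(u_i,v_i):=\lim_{k\to\infty}\nabla\psi\big(x_i^k/t_k,\ F_i(x^k)/t_k\big).$$

For $i\in D$ this limit is $\nabla\psi(a_i+z_i,b_i+(Jz)_i)$, which proves (b). If $a_i=\infty$, then eventually $\bar x_i^k>0$ and $F_i(\bar x^k)=0$. By Lemma 3, the limit is then $(0,\chi((Jz)_i))$. The case $b_i=\infty$ is symmetric. This proves (c), after discarding finitely many $k$. Assertion (a) follows from $\nabla f(x^k)/t_k\to0$.

Using Euler's identity for $i\in D$ and Lemma 3 for $i\notin D$, we obtain

$$2\ell=\langle u,z\rangle+\langle v,Jz\rangle+\sum_{i\in D}(u_ia_i+v_ib_i)=\sum_{i\in D}(u_ia_i+v_ib_i).$$

So the sum in (d) is positive for large $k$, and we discard the other $k$. For $i\notin D$, (c) and complementarity give $u_i\bar x_i^k+v_iF_i(\bar x^k)=0$. Hence the sum equals $\langle u,\bar x^k\rangle+\langle v,F(\bar x^k)\rangle$. Letting $k\to\infty$ shows that $\langle u,x^*\rangle+\langle v,F(x^*)\rangle=0$. Subtracting this identity and using (a) gives the equality in (d). □

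Monotonicity controls the sign of $E$. The proof is a variant of the classical argument for the convexity of $X$.

**Lemma 5.** *Let $x^*,\bar x\in X$. If $F$ is monotone, then $E(\bar x)\le0$ and $\bar x_iE_i(\bar x)=0$ for all $i$. If $F$ is monotone on a ball centered at $x^*$ that contains $\bar x$, then $E(\bar x)=0$.*

**Proof:** Let $C$ be the orthant or the ball, and let $\xi:=\bar x-x^*$. Then

$$0\le\langle F(\bar x)-F(x^*),\xi\rangle=-\langle F(\bar x),x^*\rangle-\langle F(x^*),\bar x\rangle\le0.$$

The nondecreasing function $t\mapsto\langle F(x^*+t\xi),\xi\rangle$ is therefore constant on $[0,1]$. Hence $\langle J\xi,\xi\rangle=0$ and $\langle E(\bar x),\xi\rangle=0$. Since $J+J^\top$ is positive semidefinite, $J^\top\xi=-J\xi$.

The function $x\mapsto\langle F(x)-F(\bar x),x-\bar x\rangle$ is nonnegative on $C$ and vanishes at $x^*$. Its gradient at $x^*$ is $-J^\top\xi+F(x^*)-F(\bar x)=-E(\bar x)$. For the ball, optimality gives $E(\bar x)=0$. For the orthant, it gives $E(\bar x)\le0$ and $\langle E(\bar x),x^*\rangle=0$. Then $\langle E(\bar x),\bar x\rangle=0$, and each term of this inner product vanishes. □

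**Theorem 3.** *Let $\psi$ be admissible, and let the error bound hold at $x^*\in X$. If $F$ is monotone on a ball centered at $x^*$, then $f$ satisfies the PL inequality at $x^*$.*

**Proof:** Otherwise Lemma 4(d) would contradict the second assertion of Lemma 5. □

Lemma 4(d) gives the same conclusion without monotonicity in three easier cases: $F$ is affine, $x^*$ is an isolated solution, or $x^*+F(x^*)>0$. We next characterize the functions $\psi$ for which monotonicity on the orthant suffices.

**Theorem 4.** *For an admissible $\psi$, the following are equivalent.*

(i) *For every $n$ and every monotone $C^1$ mapping $F$ on $\Re^n$, the PL inequality holds at each solution at which the error bound holds.*

(ii) *The same is true for every monotone quadratic mapping on $\Re^6$.*

(iii) *$\psi_a\psi_b\ge0$ everywhere, and if $\mathcal R$ contains $(0,-1)$, then it contains neither $(1,0)$ nor $(0,1)$.*

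**Proof:** Clearly (i) implies (ii).

Suppose that (iii) holds and (i) fails, and apply Lemma 4. By (b) and (c), every product $u_iv_i$ is nonnegative. By (a), their sum is $-\langle v,Jv\rangle\le0$, so they all vanish. This is the usual sign argument for stationary points of merit functions; see [5].

By (d) and Lemma 5, some index $i$ has $v_i<0$ and $E_i(\bar x^k)<0$, and then $\bar x_i^k=0$. Both alternatives in (c) are excluded, so $i\in D$. Hence $(0,-1)\in\mathcal R$. The positive sum in (d) also shows that $u_j>0$ or $v_j>0$ for some $j\in D$. Hence $\mathcal R$ contains $(1,0)$ or $(0,1)$. This contradicts (iii), so (iii) implies (i).

Now suppose that (iii) fails. We construct a counterexample to (ii) in four steps.

*Step 1: three points.* There are $(a_i,b_i)\in\Re^2$, $i=1,2,3$, whose gradients $(u_i,v_i):=\nabla\psi(a_i,b_i)$ satisfy

$$v_1<0,\qquad\max\{u_2,v_2\}>0,\qquad u_1v_1+u_2v_2+u_3v_3\le0.$$

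If the second part of (iii) fails, take the two points it provides and the origin. If the first part fails, take $(T,-1)$ and $(T,1)$ with $T$ large, using Lemma 3. Then take as the third point a large multiple of a point where $\psi_a\psi_b<0$.

*Step 2: a matrix.* Let $\xi:=(0,\xi_2,0,1,0)$ and $\pi:=(\pi_1,\pi_2,1,0,0)$. Choose one of $\xi_2,\pi_2$ to be zero and the other to be positive, so that $\xi_2u_2+\pi_2v_2+v_3>0$. Define $\pi_1>0$ by equating this number to $-\pi_1v_1$.

Extend $a,b,u,v$ to vectors in $\Re^5$ by

$$a_4=0,\qquad b_4=-\xi_2b_2-\sum_{i\le3}\pi_ia_i,\qquad b_5=1,\qquad(u_i,v_i)=(0,\chi(b_i)),\ \ i=4,5,$$

with $a_5$ still to be chosen. By Euler's identity, $\Lambda:=\langle u,a\rangle+\langle v,b\rangle$ is positive, and it does not depend on $a_5$. Put $\kappa:=-\Lambda/v_1>0$ and $\hat b:=b+\kappa e_1$. Then

$$\langle\xi,\pi\rangle=0,\qquad\langle v,\pi\rangle=-\langle u,\xi\rangle,\qquad\langle\xi,\hat b\rangle=-\langle\pi,a\rangle,\qquad\langle v,\hat b\rangle=-\langle u,a\rangle.\tag{14}$$

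The vectors $\xi,v,e_5$ are linearly independent. We can thus choose $a_5$ so large that $\xi,v,a$ are independent and $\langle a,\hat b\rangle\ge0$.

We claim that there is a matrix $Q$ with positive semidefinite symmetric part such that

$$Q\xi=\pi,\qquad Q^\top\xi=-\pi,\qquad Q^\top v=-u,\qquad Qa=\hat b.\tag{15}$$

Complete $w_1=\xi$, $w_2=v$, $w_3=a$ to a basis, and describe $Q$ by the entries $B_{ij}=\langle w_i,Qw_j\rangle$. Conditions (15) prescribe the first column, first row, second row and third column of $B$. By (14), these prescriptions agree where they overlap. The first row is the negative of the first column, and no other off-diagonal pair $B_{ij},B_{ji}$ has both entries prescribed. So $B$ can be completed to a skew-symmetric matrix plus

$$\operatorname{diag}\big(0,\,-\langle u,v\rangle,\,\langle a,\hat b\rangle,\,0,\,0\big).$$

This diagonal is nonnegative, which proves the claim.

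*Step 3: the mapping and its error bound.* Let $x^*:=(0,0,0,1,1,1)$, write $x=x^*+(z,s)$ with $z\in\Re^5$, and set

$$F(x):=\big(Qz-\kappa s^2e_1,\ 2\kappa sz_1\big).$$

The symmetric part of $F'(x)$ is block diagonal, with blocks $(Q+Q^\top)/2$ and $2\kappa x_1$. Thus $F$ is monotone, and $x^*\in X$. From $Q^\top\xi=-\pi$ we get

$$\xi_2F_2+F_4+\pi_1x_1+\pi_2x_2+\pi_3x_3=0.$$

Each term is bounded below by a constant times $-\|r(x)\|$, so each term is $O(\|r(x)\|)$. Also $F_5=r_5$ near $x^*$. Consequently, $z$ violates each constraint of the system

$$z_i\ge0,\ \ \pi_iz_i=0\ \ (i\le3),\qquad(Qz)_2\ge0,\ \ (Qz)_3\ge0,\qquad\xi_2(Qz)_2=(Qz)_4=(Qz)_5=0$$

by $O(\|r(x)\|)$. This system defines a polyhedral cone containing $\xi$.

By Hoffman's theorem [6], the distance to the solution set of a consistent linear system is at most a constant times the constraint violation. So the cone contains a point $z'$ with $\|z'-z\|=O(\|r(x)\|)$. Since $F_1(x)\ge-\|r(x)\|$ and $(Q\xi)_1=\pi_1>0$, there is $0\le\tau=O(\|r(x)\|)$ such that $z'':=z'+\tau\xi$ satisfies $(Qz'')_1\ge\kappa s^2$.

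The point $z''$ belongs to the cone. For $x$ near $x^*$, it follows that $x^*+(z'',s)$ and its image under $F$ are nonnegative, with $x_1=x_3=x_2F_2=0$ and $F_4=F_5=F_6=0$ at that point. It is therefore a solution, and (2) holds at $x^*$.

*Step 4: failure of the PL inequality.* Along the curve $z=s^2a$ we have $F=(s^2b,2\kappa a_1s^3)$. As $s\downarrow0$, homogeneity, Lemma 3 and (15) give

$$2f/s^4\to\Lambda>0,\qquad\nabla f/s^2\to(u+Q^\top v,0)=0.$$

Thus (6) fails at $x^*$, and (ii) is false. □

*Remark.* The function $\psi_{MS}$ violates (iii), since its gradient is $(0,2(\alpha^2-1)b)$ for $a>\alpha|b|$. The function $\psi_{FB}$ satisfies (iii), since $\psi_a\psi_b>0$ wherever $\psi_{FB}>0$. So two merit functions that agree up to constant factors can have different local convergence guarantees.

We can now state a valid form of the conclusion sought in [15]. It requires only (4), and so covers every implementation of Algorithm 3 of that paper.

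**Corollary 1.** *Let $\psi$ be admissible. Suppose that $F$ is monotone on all of $\Re^n$, or that $F$ is monotone and $\psi$ satisfies (iii). Let $\{x^k\}$ be a bounded sequence satisfying (4) whose accumulation points are solutions at which the error bound holds. Then $f(x^k)\to0$ $Q$-linearly, and $\nabla f(x^k)\to0$ and $d(x^k,X)\to0$ $R$-linearly.*

**Proof:** By Theorems 3 and 4, the compact set of accumulation points is covered by finitely many neighborhoods on which (2) and (6) hold. Hence $f(x^{k+1})\le(1-\gamma\mu)f(x^k)$ for some $\mu>0$ and all large $k$. The other assertions follow from $\gamma\|\nabla f(x^k)\|^2\le f(x^k)$, from $c_1\|r\|^2\le f$, and from (2). □

## 4. Descent without monotonicity

For nonmonotone problems, the lower bound of Theorem 1 extends to all admissible merit functions and to general descent sequences. For even $m\ge2$ and $\epsilon>0$, consider on $\Re^2$

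$$F(x):=(s^m-x_1,\ -\epsilon x_1),\qquad s:=x_2-1.\tag{16}$$

Here $X=\{0\}\times\Re_+$. The global error bound holds because $x_1$, $-\epsilon x_1$ and $x_2$ are all at least $-\|r(x)\|$.

**Theorem 5.** *For every admissible $\psi$ there is $\epsilon>0$ such that (16) has the following property. For any $\gamma,\Gamma>0$ there is an open set $U$, with $(0,1)$ in its closure, such that every descent sequence starting in $U$ satisfies*

$$\liminf_{k\to\infty}\,k^{m/(m-1)}f(x^k)>0.$$

**Proof:** For $s>0$ put $\zeta:=x_1/s^m$. On $I:=[1/2,3/2]$ define

$$G(\zeta):=\psi(\zeta,1-\zeta)+c_-\epsilon^2\zeta^2/2.$$

By homogeneity and Lemma 3, uniformly for $\zeta\in I$ as $s\downarrow0$,

$$f=s^{2m}\big(G(\zeta)+o(1)\big),\qquad\nabla f=s^m\big((G'(\zeta),0)+o(1)\big).\tag{17}$$

Choose $\epsilon$ with $c_-\epsilon^2/2<c_1/4$. Then $G(1)$ is smaller than the values of $G$ at both ends of $I$. So the minimum $G_*>0$ of $G$ on $I$ is attained only at interior points, where $G'=0$.

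By compactness, for every level $\ell_3>G_*$ close enough to $G_*$,

$$\Gamma|G'(\zeta)|<d(\zeta,\partial I)\quad\text{whenever }\zeta\in I\text{ and }G(\zeta)\le\ell_3.\tag{18}$$

The critical values of the $C^1$ function $G$ on $I$ form a compact set, which has measure zero by Sard's theorem. We may therefore choose $G_*<\ell_1<\ell_2<\ell_3$ and $\theta>0$ such that (18) holds and $|G'|\ge\theta$ wherever $\ell_1\le G\le\ell_3$. Define

$$U:=\{x\mid0<s<\delta,\ \zeta\in\operatorname{int}I,\ f(x)<\ell_2s^{2m},\ f(x)<G_*\delta^{2m}/2\}.$$

This open set contains the points where $\zeta$ minimizes $G$ and $s>0$ is small enough. We show that, for small $\delta$, any step from $x\in U$ satisfying (4) and (5) leads to a point $x^+\in U$. Below, $o(1)$ terms tend to zero with $\delta$.

By (17), $G(\zeta)\le\ell_3$. By (5) and (17),

$$s^+/s=1+o(1),\qquad|\zeta^+-\zeta|\le\Gamma|G'(\zeta)|+o(1).$$

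Inequality (18) holds with a uniform margin on its compact domain, so $\zeta^+\in\operatorname{int}I$. Then $G_*(s^+)^{2m}/2\le f(x^+)\le f(x)<G_*\delta^{2m}/2$, which gives $s^+<\delta$.

If $G(\zeta)\le\ell_1$, then $f(x^+)\le(\ell_1+o(1))s^{2m}$. Otherwise $|G'(\zeta)|\ge\theta$, and (4) gives $f(x^+)\le(\ell_2-\gamma\theta^2+o(1))s^{2m}$. In both cases $f(x^+)<\ell_2(s^+)^{2m}$, so $x^+\in U$.

Now let $x^0\in U$. For $j<k$, (4), (5) and the Cauchy–Schwarz inequality give

$$s_j-s_k\le\Gamma\sum_{i=j}^{k-1}\|\nabla f(x^i)\|\le\Gamma\sqrt{kf(x^j)/\gamma}\le C\sqrt k\,s_j^m,$$

where $C:=\Gamma\sqrt{\ell_2/\gamma}$. If $s_k<s_0/2$, let $j<k$ be the last index with $s_j\ge2s_k$. Then $s_j\le2s_{j+1}<4s_k$, and so

$$s_k\le s_j-s_k\le C\sqrt k\,(4s_k)^m.$$

Hence $s_k\ge\min\{s_0/2,\ ck^{-1/(2m-2)}\}$ for some $c>0$. Since $f(x^k)\ge G_*s_k^{2m}/2$, the assertion follows. □

## 5. Concluding remarks

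Weak sharpness of order 2 does not give inexact PVD a linear rate on the implicit Lagrangian. The rate is guaranteed when $F$ is monotone on a neighborhood of the solution, and it can be lost when $F$ is monotone only on the orthant. Among admissible merit functions, Theorem 4 identifies exactly those that avoid this loss.

Our sublinear bounds use the step restriction (5). They do not cover PVD with exact global solution of the subproblems, for which we have shown only that it can stop at nonsolutions arbitrarily close to $X$. Whether that method can converge sublinearly to a solution of a monotone problem with an error bound is left open.
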